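# Worst-Case Convergence Rates for Data-Driven Unknown Input Reconstruction in MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the constrained least-squares estimator of Breukelman, Shinohara, Lee, and Sandberg recovers the unknown input of a linear time-invariant (LTI) system from noise-free data. For minimal, left-invertible systems and persistently exciting data, it is known to converge exactly when the invariant zeros are stable. Under the same assumptions, we determine its worst-case rate for a window of length $N$, over systems of order at most $N$ with at most $r$ zeros in a disc of radius $\lambda<1$, where $2\le r\le N$. The rate equals an explicit expression up to a factor $1+O(\log N/N)$, uniformly in all parameters, and two inputs suffice for the lower bound. As $r$ grows, it stays away from one only if $N/r$ exceeds $(1+\lambda)/(1-\lambda)$. For small $\lambda$ it scales as $\lambda^{(N-r+1)/(N-1)}$, whereas a single input gives a linear dependence. We also remove minimality and invertibility from the convergence theorem: if the data span the behavior, and the window and delay are long enough, the estimator recovers every linear function of the input that the output determines asymptotically.

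## I. Introduction

The fundamental lemma [1] allows one recorded trajectory to stand in for the model of an LTI system. One use of this principle is left inversion, where an unmeasured input, such as a fault or an attack, is inferred from the output. With a model at hand, the invariant zeros decide whether a stable inverse exists and how quickly it forgets its initial state [2], [3].

Data-driven inverses are autoregressive in their own past estimates. The inverse in [4] is exact when initialized with the true input, and [5] searches for a stable recursion by linear matrix inequalities. Lee et al. [6] prove that minimum-norm single-output predictors have stable non-minimal modes. For multiple-input multiple-output (MIMO) systems, Breukelman et al. [7] introduce a constrained least-squares estimator. They show, for minimal and invertible systems, that it converges from every initialization if and only if all invariant zeros are stable. Later work treats periodic inputs [8] and deadbeat observers [9].

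The theorem in [7] is qualitative. With $m$ inputs and a window of length $N$, the error recursion has $mN$ modes. Those that are not zeros of the plant are only known to lie in the open unit disc, so the theorem does not say whether fast zeros give a fast estimator, or how to choose $N$. For scalar signals, such modes are the extraneous roots of minimum-norm linear prediction. Their stability is due to Kumaresan [10], and Usevich [11] describes their asymptotics for a fixed signal through orthogonal polynomials. We are not aware of a quantitative MIMO result.

We make the following contributions, all for noise-free data.

1. Under the assumptions of [7], we bound the rate explicitly in terms of the window length and the number and radius of the zeros. Systems with two inputs match the bound up to a factor $1+O(\log N/N)$.
2. We deduce a sharp threshold for the window length and the exact exponent with which the worst-case rate depends on small zeros.
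3. For each fixed system of this class whose largest zero modulus lies in $(0,1)$, we determine the rate as $N\to\infty$, up to $O(1/N)$.
4. We extend the convergence theorem to systems that are neither minimal nor invertible, assuming that the data span the behavior and that the window and delay are long enough.

*Outline:* Section II recalls the estimator and what is known about it. Section III contains the results and their proofs, Section IV gives examples, and Section V concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean and induced norms, $\|\cdot\|_F$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. The conjugate transpose and pseudoinverse of $A$ are $A^*$ and $A^\dagger$. A contraction is a matrix of norm at most one. The vector $u_{i:j}$ stacks $u_i,\dots,u_j$, and $\mathbf e_i$ is the $i$th unit vector.

## II. Preliminaries

### A. Model-based System Inversion

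Let $\boldsymbol S$ be the system

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\qquad k\ge0, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. Let $\mathcal Z$ be the space of input sequences that produce $y\equiv0$ from some initial state. Two inputs explain the same output exactly when their difference lies in $\mathcal Z$.

Let $\mathcal V_j$ be the subspace of states from which the output can be held at zero for $j$ steps. These subspaces decrease, and for $j\ge n$ they equal the weakly unobservable subspace $\mathcal V^\star$ [3, Ch. 7]. The system is *invertible with delay $L_0$* if $x_0=0$ and $y_{0:L_0}=0$ imply $u_0=0$.

**Assumption 1.** $\boldsymbol S$ is minimal and invertible with some delay $L_0$.

Under Assumption 1,

$$\mathcal Z=\{(HF^k\xi)_{k\ge0}:\ \xi\in\mathbb R^{\dim\mathcal V^\star}\}$$

for an observable pair $(F,H)$, and the eigenvalues of $F$ are the invariant zeros, counted with multiplicity [3], [7]. Put $\rho_z:=\rho(F)$, with $\rho_z=0$ if there are no zeros. Every element of $\mathcal Z$ is indistinguishable from the zero input, so no estimator can guarantee a rate below $\rho_z$.

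### B. Data-Driven System Inversion

Fix a window length $N\ge1$ and a delay $L\ge0$. Let $U$ and $Y$ be the block Hankel matrices of depth $N+L+1$ of a recorded input and output. Denote the first $N$ block rows of $U$ by $U_p$, and the next block row by $U_f$.

**Assumption 2.** $N\ge n$, $L\ge L_0$, and the recorded input is persistently exciting of order $n+N+L+1$.

From an arbitrary guess $\hat u_{0:N-1}$, the estimator of [7] computes, for $k\ge N$,

$$g_k\in\arg\min_g\big\{\|U_pg-\hat u_{k-N:k-1}\|^2:\ Yg=y_{k-N:k+L}\big\},\qquad \hat u_k=U_fg_k. \tag{2}$$

Let $e_k:=\hat u_k-u_k$ and $\epsilon_k:=e_{k-N:k-1}$. The following statement collects Theorem 1 of [7] and the facts established in its proof.

**Proposition 1** ([7]). *Under Assumptions 1 and 2, $\epsilon_{k+1}=R\epsilon_k$, where $R$ is the block companion matrix with last block row*

$$M_u=[M_0\ \cdots\ M_{N-1}]=HF^NJ^\dagger,\qquad J:=\operatorname{col}(H,HF,\dots,HF^{N-1}).$$

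*The invariant zeros are eigenvalues of $R$, and all other eigenvalues have modulus less than one. In particular, $\rho(R)<1$ if and only if $\rho_z<1$.*

The convergence rate of (2) is $\rho(R)$. If $\rho_z\ge1$, Proposition 1 already gives $\rho(R)=\rho_z$. The convergent case is the one that remains.

## III. Convergence of Data-Driven Input Reconstruction

### A. Convergence Rate Analysis

For integers $2\le r\le N$ and $0<\lambda<1$, define

$$\varphi(t):=\frac{\lambda+t}{1+\lambda t},\qquad \Gamma:=\min_{0<t\le1}\frac{\varphi(t)^N}{t^{\,r-1}},\qquad N_\star:=(r-1)\frac{1+\lambda}{1-\lambda},\qquad \kappa:=\min\{N,N_\star\}.$$

The function

$$\frac{t\varphi'(t)}{\varphi(t)}=\frac{1-\lambda^2}{1+\lambda^2+\lambda(t+1/t)} \tag{3}$$

increases on $(0,1]$ from $0$ to $(1-\lambda)/(1+\lambda)$. Hence $\Gamma<1$ if $N>N_\star$, and $\Gamma=1$ otherwise. From $\varphi(t)\ge\max\{\lambda,t\}$ and $\varphi(\lambda)\le2\lambda$ we also get

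$$\lambda^{N-r+1}\le\Gamma\le2^N\lambda^{N-r+1}. \tag{4}$$

Our main result shows that $\Gamma$ governs the rate.

**Theorem 1.** *Let Assumptions 1 and 2 hold for the systems and data below. In (i) and (ii), let $2\le r\le N$ and $0<\lambda<1$.*

*(i) If $\boldsymbol S$ has at most $r$ invariant zeros and $\rho_z\le\lambda$, then*

$$\rho(R)^{N-1}\le6\sqrt\kappa\;\Gamma .$$

*(ii) There is a system with two inputs, two outputs, order at most $r$, and all zeros in $(0,\lambda]$, for which*

$$\rho(R)^{N-1}\ge10^{-7}\kappa^{-2}\,\Gamma .$$

*(iii) Fix a system with $0<\rho_z<1$. Let $\mu$ be the size of the largest Jordan block of $F$ with an eigenvalue of modulus $\rho_z$. Then, as $N\to\infty$,*

$$\rho(R)=\rho_z\Big(1+\frac{(\mu-1)\log N}{N}+O\Big(\frac1N\Big)\Big),$$

*where the implied constant depends on the system.*

The proof follows the lemmas below. The bound in (i) does not depend on the numbers of inputs and outputs, on the poles, or on the conditioning of the zero directions. Statement (iii) is a MIMO counterpart, for the spectral radius, of the scalar asymptotics in [11].

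Let $\Phi_{N,r}(\lambda)$ be the supremum of $\rho(R)$ over the systems in (i). Statements (i) and (ii) give

$$\Phi_{N,r}(\lambda)=\Gamma^{1/(N-1)}\exp\Big(O\Big(\frac{\log2\kappa}{N}\Big)\Big) \tag{5}$$

with an absolute implied constant. Since $\kappa\le N$, this has the following consequences.

**Corollary 1.** *In the setting of Theorem 1(i):*

*(i) If $\lambda$ is fixed, $r\to\infty$ and $N/r\to c\in[1,\infty)$, then*

$$\Phi_{N,r}(\lambda)\to\min_{0<t\le1}\ t^{-1/c}\,\frac{\lambda+t}{1+\lambda t}.$$

*The limit is less than one if and only if $c>(1+\lambda)/(1-\lambda)$.*

*(ii) The ratio $\Phi_{N,r}(\lambda)/\lambda^{(N-r+1)/(N-1)}$ lies between two positive absolute constants.*

Thus the shortest window allowed in [7] can be a poor choice. For $N=r$, the worst-case rate tends to one as $r$ grows, however small $\lambda$ is. For fixed $N=r\ge3$, zeros of modulus at most $\lambda$ can produce a rate of order $\lambda^{1/(r-1)}$.

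**Remark 1.** The fractional exponent needs more than one input. Let $m=1$, fix $N$, and let $\chi$ be the characteristic polynomial of $F$, of degree $d\ge1$. Then $M_u$ is the minimum-norm row for which $\chi$ divides $z^N-\sum_jM_jz^j$. By homogeneity in the roots of $\chi$, the coefficient of $z^j$ in the remainder of $z^k$ modulo $\chi$ is $O(\lambda^{k-j})$. Comparing $M_u$ with the remainder of $z^N$ gives $\|M_u\|=O(\lambda^{N-d+1})$, so $M_j=O(\lambda^{N-j})$ for $j\ge d$. The same holds for $j<d$, because $\sum_{j<d}M_jz^j$ is the remainder of $z^N-\sum_{k\ge d}M_kz^k$. Hence $\rho(R)=O(\lambda)$.

We start the analysis by choosing coordinates. The matrix $M_u$ does not depend on the basis used for $(F,H)$. If $\rho_z<1$, we may therefore take the observability Gramian to be the identity, so that

$$H^*H=I-F^*F.$$

We call a pair with this property and $\rho(F)<1$ *normalized*. Both $F$ and $H$ are then contractions. With $X:=F^N$ we have $J^*J=I-X^*X$, and therefore $M_j=HX(I-X^*X)^{-1}F^{*j}H^*$. Summing a geometric series gives, for $|z|\le1$,

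$$M(z):=\sum_{j=0}^{N-1}M_jz^j=HX(I-X^*X)^{-1}(I-z^NX^*)\,G(z),\qquad G(z):=(I-zF^*)^{-1}H^*. \tag{6}$$

The companion structure of $R$ yields $\det(zI-R)=\det(z^NI-M(z))$.

**Lemma 1.** *Let $(F,H)$ be normalized, with $F$ of size at most $r$, where $r\ge1$, and $\rho(F)\le\lambda$. Put $b:=\big(r\frac{1+\lambda}{1-\lambda}\big)^{1/2}$. For $|z|\le1$,*

$$\|G(z)\|\le b,\qquad \|M(z)\|\le\frac{b\|X\|}{1-\|X\|}.$$

*Proof.* For $|z|=1$,

$$I-F^*F=(I-zF^*)+(I-\bar zF)-(I-zF^*)(I-\bar zF).$$

Hence $GG^*=(I-zF^*)^{-1}+(I-\bar zF)^{-1}-I$. In terms of the eigenvalues $z_i$ of $F$, its trace is

$$\sum_i\frac{1-|z_i|^2}{|1-\bar zz_i|^2}\le b^2.$$

The maximum principle extends the bound on $G$ to the disc. Since $I-X^*X=J^*J$ is positive definite, $\|X\|<1$, and (6) gives the bound on $M$. ∎

The next lemma bounds powers of contractions with a given spectral radius, a problem that goes back to Pták [12]; see also [13]. We need a form that retains the triangular structure.

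**Lemma 2.** *Let $F\in\mathbb C^{r\times r}$ be an upper triangular contraction with $\rho(F)\le\lambda$, and let $\Lambda_t:=\operatorname{diag}(1,t,\dots,t^{r-1})$. Then $\|\Lambda_t^{-1}F\Lambda_t\|\le\varphi(t)$ for $0<t\le1$. Consequently, $\|F^N\|\le\Gamma$ for every contraction of size at most $r$ with $\rho(F)\le\lambda$.*

*Proof.* The matrix $\Lambda_t^{-1}F\Lambda_t$ has entries $F_{ij}t^{j-i}$, so it is a polynomial in $t\in\mathbb C$. It is a contraction for $|t|=1$, and at $t=0$ it is the diagonal of $F$. For unit vectors $v,w$, the polynomial $v^*\Lambda_t^{-1}F\Lambda_tw$ is thus bounded by one on the disc and by $\lambda$ at the origin. The Schwarz–Pick lemma bounds it by $\varphi(|t|)$.

It follows that $\|F^N\|\le t^{-(r-1)}\varphi(t)^N$. The general case follows by padding with zeros and Schur triangularization. ∎

Lower bounds on $\rho(R)$ will come from traces.

**Lemma 3.** *In the setting of Lemma 1, let $H$ have $m$ rows, and suppose that $\|X\|\le\varepsilon\le1/(3b)$. Then $\tau_j:=\operatorname{tr}(HXF^{*j}H^*)$ satisfies*

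$$|\tau_j|\le2m\big(\rho(R)^{N-j}+\varepsilon^2\big),\qquad 0\le j\le N/2 .$$

*Proof.* Let $\tilde M(w):=\sum_jM_jw^{N-j}$, so that $\det(I-wR)=\det(I-\tilde M(w))$. By Lemma 1, $\|\tilde M(w)\|\le1/2$ on the unit circle, and hence on the disc. Taking logarithms gives

$$\sum_{k\ge1}\frac{\operatorname{tr}R^k}{k}w^k=\operatorname{tr}\tilde M(w)+\sum_{l\ge2}\frac{\operatorname{tr}\tilde M(w)^l}{l}.$$

Since $|\operatorname{tr}\tilde M^l|\le2^{2-l}\|\tilde M\|_F^2$, the last sum is at most $\|\tilde M(w)\|_F^2$ in modulus. Each of its Taylor coefficients is therefore bounded by the mean of $\|\tilde M\|_F^2$ over the circle. This mean is

$$\|M_u\|_F^2=\operatorname{tr}\big(HX(I-X^*X)^{-1}X^*H^*\big)\le\frac{m\varepsilon^2}{1-\varepsilon^2}.$$

Comparing the coefficients of $w^{N-j}$, we obtain

$$|\operatorname{tr}M_j|\le\frac{mN}{N-j}\,\rho(R)^{N-j}+\frac{m\varepsilon^2}{1-\varepsilon^2}.$$

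Finally, $|\operatorname{tr}M_j-\tau_j|\le m\varepsilon^3/(1-\varepsilon^2)$. The two error terms sum to $m\varepsilon^2/(1-\varepsilon)\le2m\varepsilon^2$. ∎

We also need a Taylor coefficient of $\varphi^N$. Such coefficients, and the critical ratio $(1-\lambda)/(1+\lambda)$, are studied in detail in [14], [15]. The following elementary bound is uniform in $\lambda$.

**Lemma 4.** *Write $\varphi(t)^N=\sum_jc_jt^j$. If $N\ge N_\star$, then $c_{r-1}\ge\Gamma/(\mathrm e(r-1))$.*

*Proof.* For $1\le j\le r-1$, let $\gamma_j$ be the minimum of $t^{-j}\varphi(t)^N$ on $(0,1]$. By (3) and $N\ge N_\star$, it is attained at the point $t_j\in(0,1]$ determined by

$$\lambda(t_j+1/t_j)=N(1-\lambda^2)/j-1-\lambda^2 .$$

The $t_j$ increase with $j$, and $\gamma_{j+1}\le\gamma_j/t_j$.

The function $f=\varphi^N$ satisfies $(\lambda+t)(1+\lambda t)f'=N(1-\lambda^2)f$. For $\beta_j:=jc_j$, comparing coefficients gives

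$$\beta_{j+1}+\beta_{j-1}=(t_j+1/t_j)\beta_j,\qquad \beta_0=0,\qquad \beta_1=N(1-\lambda^2)\lambda^{N-1}.$$

By induction, $\beta_{j+1}\ge\beta_j/t_j>0$. Indeed, the previous step gives $\beta_{j-1}\le t_{j-1}\beta_j\le t_j\beta_j$. Hence $\beta_j/\gamma_j$ is nondecreasing.

The point $t=\lambda/(N(1-\lambda^2))$ lies in $(0,1]$ and satisfies $\varphi(t)\le\lambda(1+1/N)$. Thus $\gamma_1\le\mathrm e\beta_1$, and so $\Gamma=\gamma_{r-1}\le\mathrm e\beta_{r-1}$. ∎

The last lemma constructs slow systems. It starts from the Toeplitz contraction that is extremal in Pták's problem [12], [13], and perturbs it so that the largest-index coefficient $c_{r-1}$ appears in a trace.

**Lemma 5.** *If $\Gamma\le1/(2640N_\star)$, then some system satisfying Assumption 1, with two inputs, two outputs, order at most $r$, and all zeros equal to $\lambda$, has $\rho(R)^{N-1}\ge\Gamma/(2640N_\star)$.*

*Proof.* The hypothesis implies $N>N_\star$. It also implies $\Gamma\le1/(3b)$, because $b^2\le2N_\star$. Put $\delta:=1-\lambda^2$ and $a:=N\lambda^{N-1}$. We will use the fact that $\left[\begin{smallmatrix}\lambda&s\\0&\lambda\end{smallmatrix}\right]$ is a contraction exactly when $|s|\le\delta$.

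*Step 1: Realization.* Call $F$ *admissible* if it is a real upper triangular contraction of size at most $r$, its diagonal entries equal $\lambda$, and $\operatorname{rank}(I-F^\top F)\le2$.

For such an $F$, factor $I-F^\top F=H^\top H$, where $H$ has two rows. The pair $(F,H)$ has Gramian $I$, so it is observable. Since $F$ is similar to $F^\top$, there is a two-column matrix $B$ with $(F,B)$ controllable. The system $(F-BH,\,B,\,-H,\,I)$ is minimal and invertible with delay zero, and its zero dynamics are $(F,H)$.

We will consider five admissible matrices. Let $\theta$ be the largest of the corresponding values of $\rho(R)$. By Lemmas 2 and 3, the quantity $Q(F):=\tau_1-2\lambda\tau_0$ satisfies, for each of them,

$$|Q(F)|\le\eta:=12\,(\theta^{N-1}+\Gamma^2). \tag{7}$$

*Step 2: Dependence on the corner entry.* Write $\langle P_1,P_2\rangle:=\operatorname{tr}(P_1P_2^\top)$. From $H^\top H=I-F^\top F$ we get $\tau_j=\langle F^N,F^j\rangle-\langle F^{N+1},F^{j+1}\rangle$. Hence

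$$Q(F)=\langle F^N,F\rangle-\langle F^{N+1},(F-\lambda I)^2\rangle+\lambda^2\operatorname{tr}F^{N+1}-2\lambda\operatorname{tr}F^N,$$

and we use this formula to define $Q$ for every real square matrix.

Let $F_0$ be upper triangular, of size at least two, with diagonal $\lambda$. Let $E$ have a one in the upper right corner and zeros elsewhere, and put $F_s:=F_0+sE$. Since $F_0E=EF_0=\lambda E$ and $E^2=0$,

$$F_s^k=F_0^k+sk\lambda^{k-1}E,\qquad (F_s-\lambda I)^2=(F_0-\lambda I)^2 .$$

Denoting the upper right entries of $F_0^k$ and $(F_0-\lambda I)^2$ by $f_k$ and $h$, we find

$$Q(F_s)=Q(F_0)+s\big(f_N+af_1-(N+1)\lambda^Nh\big)+as^2. \tag{8}$$

The first three of our five matrices are obtained from $F_0=\lambda I_2$ and $s\in\{0,\pm\delta\}$. For them, (7) and (8) give

$$a\delta^2\le2\eta. \tag{9}$$

*Step 3: A family of size $r$.* Let $Z$ be the $r\times r$ upper shift and $T:=\varphi(Z)$. Then

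$$I-T^\top T=\delta\,(I+\lambda Z)^{-\top}(I-Z^\top Z)(I+\lambda Z)^{-1}$$

is positive semidefinite of rank one. Now take

$$F_0:=\Omega T\Omega^{-1},\qquad \Omega:=\operatorname{diag}(\tfrac12,1,\dots,1,2).$$

Then $f_N=c_{r-1}/4$. The submatrix of $T$ on the indices $\{1,r\}$ is a contraction, so $|f_1|\le\delta/4$. The first row and last column of $T$ have norm at most one, so the Cauchy–Schwarz inequality gives $|h|\le\delta/4$.

The matrix $F_0$ is the average of $T$ and of the three matrices obtained by deleting the off-diagonal entries of $T$ in the first row, in the last column, or in both. Each of these is a direct sum of principal submatrices of $T$, and hence a contraction. The last one remains a contraction when $4sE$ is added with $|s|\le\delta/4$.

Consequently, the set of $s$ for which $F_s$ is a contraction is a compact interval $[s_-,s_+]$ containing $[-\delta/4,\delta/4]$. The submatrix on $\{1,r\}$ shows that $|f_1+s_\pm|\le\delta$.

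*Step 4: The endpoints are admissible.* The subspace

$$\mathcal U:=\{\xi:\ (I-T^\top T)\xi=0,\ \ \mathbf e_r^\top\xi=0,\ \ \mathbf e_1^\top(T-\lambda I)\xi=0\}$$

has codimension at most three. For $\xi\in\mathcal U$ and every $s$, we have $F_s\xi=T\xi$, and hence $\|F_s\xi\|=\|\xi\|$.

Put $\Theta_s:=I-F_s^\top F_s$. For $s\in[s_-,s_+]$ this matrix is positive semidefinite, so it vanishes on $\mathcal U$. As $\Theta_s\xi$ is a polynomial in $s$, it vanishes on $\mathcal U$ for all $s$.

If $\Theta_s$ had rank three at an endpoint, it would be positive definite on $\mathcal U^\perp$ there and at all nearby $s$. This contradicts the definition of the endpoint. Thus $F_{s_-}$ and $F_{s_+}$ are admissible, and they are the remaining two matrices.

*Step 5: Conclusion.* By (8),

$$\frac{Q(F_{s_+})-Q(F_{s_-})}{s_+-s_-}=f_N+a(f_1+s_++s_-)-(N+1)\lambda^Nh\ \ge\ f_N-3a\delta .$$

Here we used $|f_1+s_++s_-|\le9\delta/4$ and $(N+1)\lambda^N\le3a/2$. By (7), the left side is at most $4\eta/\delta$. Together with (9), this gives $\delta f_N\le10\eta$.

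On the other hand, Lemma 4 and $\delta/(r-1)\ge1/N_\star$ give $\delta f_N\ge\Gamma/(11N_\star)$. Therefore

$$\theta^{N-1}\ge\frac{\Gamma}{1320N_\star}-\Gamma^2\ge\frac{\Gamma}{2640N_\star}.\qquad∎$$

We can now prove the main result.

*Proof of Theorem 1.* **(i)** Since $\rho(R)<1$, we may assume $\Gamma<1/6$. Then $\kappa=N_\star$ and $b\le\sqrt{2\kappa}$.

Replacing a normalized pair $(F,H)$ by $(F\oplus0,\,H\oplus I)$ only adds zero eigenvalues to $R$. We may thus assume that $F$ has size $r$ and, after a unitary change of basis, that it is upper triangular. Lemma 2 gives $\|X\|\le\Gamma$.

Let $z$ be an eigenvalue of $R$ with $|z|=\rho(R)$. We may assume $|z|^{N-1}\ge\Gamma$, since otherwise there is nothing to prove. Let $t$ attain the minimum that defines $\Gamma$. Since $\varphi(t)\ge t\ge t^{r-1}$, we have $\varphi(t)^{N-1}\le\Gamma$, and so $\varphi(t)\le|z|$. It follows that

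$$\max\{t,\lambda,\Gamma\}\le|z|. \tag{10}$$

Write $(I-X^*X)^{-1}(I-z^NX^*)=I+\Delta$. By (10),

$$\|\Delta\|\le\frac{\Gamma(\Gamma+|z|^N)}{1-\Gamma^2}\le\frac{12}{35}|z| .$$

The number $z^N\neq0$ is an eigenvalue of $M(z)=HX(I+\Delta)G(z)$, and hence of $X(I+\Delta)G(z)H$. Using $G=H^*+zF^*G$, we write the latter matrix as $X(H^*H+W)$, where $W:=(zF^*+\Delta)G(z)H$. Lemma 1 gives

$$\|W\|\le\tfrac{47}{35}\sqrt{2\kappa}\,|z|\le2\sqrt\kappa\,|z|,\qquad\text{so}\qquad t^{r-1}\|\Lambda_t^{-1}W\Lambda_t\|\le2\sqrt\kappa\,|z| .$$

The term $H^*H$ is not small, but its lower left entry is. The contractions $\Lambda_t$ and $t^{r-1}\Lambda_t^{-1}$ are within distance $t$ of $\mathbf e_1\mathbf e_1^\top$ and $\mathbf e_r\mathbf e_r^\top$, respectively. Moreover, $|\mathbf e_r^\top H^*H\mathbf e_1|=|\mathbf e_r^\top F^*F\mathbf e_1|\le\|F\mathbf e_1\|\le\lambda$. By (10),

$$t^{r-1}\|\Lambda_t^{-1}H^*H\Lambda_t\|\le\lambda+2t\le3|z| .$$

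Finally, $\|\Lambda_t^{-1}X\Lambda_t\|\le\varphi(t)^N$ by Lemma 2. Conjugating $X(H^*H+W)$ by $\Lambda_t$ therefore gives

$$|z|^N\le\frac{\varphi(t)^N}{t^{r-1}}\,(3+2\sqrt\kappa)\,|z|\le5\sqrt\kappa\,\Gamma\,|z| .$$

Dividing by $|z|$ proves (i).

**(ii)** As a function of $\lambda$, the quantity $\Gamma$ is continuous, and by (4) it tends to zero as $\lambda\to0$. Choose $\lambda'\in(0,\lambda)$ whose value is $\Gamma'=\Gamma/(2640\kappa)$, and let $N_\star'$ be the corresponding threshold.

We have $N_\star'\le N_\star$, and $N_\star'<N$ because $\Gamma'<1$. Thus $N_\star'\le\kappa$ and $\Gamma'\le1/(2640N_\star')$. Lemma 5, applied at $\lambda'$, yields a system with

$$\rho(R)^{N-1}\ge\frac{\Gamma}{(2640\kappa)^2}\ge10^{-7}\kappa^{-2}\,\Gamma .$$

**(iii)** Fix a real normalized pair, with $F$ of size $d$. All constants below are independent of $N$. Since $X\to0$, and since $z^N$ is an eigenvalue of $M(z)$ whenever $z$ is an eigenvalue of $R$, Lemma 1 gives $\rho(R)^N\le C_1\|X\|$ for large $N$.

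For the reverse inequality, consider the linear map

$$P\mapsto\big(\operatorname{tr}(HPF^{*j}H^*)\big)_{j=0}^{d-1}$$

on the space of real polynomials in $F$. This map is injective. Indeed, $P$ is a linear combination of $I,\dots,F^{d-1}$, so vanishing traces give $\|HP\|_F^2=0$. Then $HF^kP=HPF^k=0$ for all $k$, and $P=0$ by observability.

Applying the map to $P=X$ and using Lemma 3, we obtain, for large $N$,

$$\|X\|\le C_2\big(\rho(R)^{N-d+1}+\|X\|^2\big).$$

Since $\|X\|\to0$ and $\rho(R)\ge\rho_z>0$, this gives $\|X\|\le C_3\,\rho(R)^N$. By the Jordan form, $\|F^N\|$ lies between constant multiples of $N^{\mu-1}\rho_z^N$. Taking $N$th roots completes the proof. ∎

*Proof of Corollary 1.* Let $\psi(\alpha):=\min_{0<t\le1}t^{-\alpha}\varphi(t)$, so that $\Gamma^{1/N}=\psi((r-1)/N)$. The function $\log\psi$ is finite and concave on $(0,\infty)$, and hence continuous. The limit in (i) now follows from (5), and the threshold from (3). Statement (ii) follows from (4) and (5). ∎

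### B. Convergence Without Minimality or Invertibility

We now drop Assumption 1. The space $\mathcal Z$ may then be infinite dimensional, and $\hat u_k$ in (2) may depend on the choice of minimizer. We keep only the following conditions.

**Assumption 3.** $N\ge n$, the columns of $\operatorname{col}(U,Y)$ span all input-output trajectories of length $N+L+1$, and

$$Dv=0,\ \ Bv\in\mathcal V_L\quad\Longrightarrow\quad Bv\in\mathcal V^\star. \tag{11}$$

Condition (11) holds for every system if $L\ge n$. For an invertible system it holds if $L\ge L_0$, because its premise forces $v=0$. By the fundamental lemma [1], Assumptions 1 and 2 thus imply Assumption 3.

**Theorem 2.** *Let $\boldsymbol S$ be any system of the form (1), and let Assumption 3 hold. For every initial guess and every choice of minimizers in (2), there is an input $\tilde u$ that produces the measured output from some initial state and satisfies $\hat u_k-\tilde u_k\to0$ exponentially. Moreover, for each matrix $K$ with $m$ columns, the following are equivalent:*

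*(a) $K\zeta_k\to0$ for all $\zeta\in\mathcal Z$.*

*(b) The estimator (2) achieves $K(\hat u_k-u_k)\to0$ for all trajectories, initial guesses, and choices of minimizers.*

*(c) Some map from entire output sequences to estimates recovers $Ku$ asymptotically on all trajectories.*

Condition (a) is detectability in the behavioral sense [16]. The theorem says that one recursion, which does not depend on $K$, recovers all detectable functions of the input at once. Under Assumptions 1 and 2, the case $K=I$ is the convergence criterion of [7].

*Proof.* Let $\mathcal Z_j$ be the space formed by the first $j$ samples of the elements of $\mathcal Z$.

*Windows.* Let a trajectory $(x_j,v_j)$ have zero output for $0\le j\le N+L$. We claim that $v_{0:N}\in\mathcal Z_{N+1}$.

First, $x_0\in\mathcal V^\star$. Suppose that $x_j\in\mathcal V^\star$ for some $j\le N$, and choose $v'$ with $Cx_j+Dv'=0$ and $x':=Ax_j+Bv'\in\mathcal V^\star$. Then $D(v_j-v')=0$ and $B(v_j-v')=x_{j+1}-x'\in\mathcal V_L$. By (11), $x_{j+1}\in\mathcal V^\star$. Hence $x_{N+1}\in\mathcal V^\star$, which proves the claim.

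Together with the spanning condition, this shows that $\operatorname{col}(U_p,U_f)g-u_{k-N:k}$ ranges exactly over $\mathcal Z_{N+1}$ as $g$ ranges over the feasible set of (2).

*Residual.* Let $\Pi$ be the orthogonal projector onto $\mathcal Z_N^\perp$, and put $d_k:=\Pi\epsilon_k$. By the preceding paragraph, any minimizer in (2) gives

$$e_{k-N:k}=\zeta^{(k)}_{0:N}+\operatorname{col}(d_k,0)\qquad\text{for some }\zeta^{(k)}\in\mathcal Z. \tag{12}$$

Let $\tilde S$ be the nilpotent upward block shift. Since $\zeta^{(k)}_{1:N}\in\mathcal Z_N$, (12) implies $d_{k+1}=\Pi\tilde Sd_k$.

We now use the argument of [7]. The matrix $\Pi\tilde S$ is a contraction. If $\Pi\tilde Sv=zv$ with $|z|=1$ and $v\neq0$, equality of norms forces $\tilde Sv=zv$, which is impossible. Hence $\rho(\Pi\tilde S)<1$.

*From windows to a trajectory.* A sequence whose windows of length $N+1$ all lie in $\mathcal Z_{N+1}$ belongs to $\mathcal Z$. To see this, note that consecutive windows overlap in $N\ge n$ samples, so their state trajectories differ by unobservable states. By induction, the state trajectory continued from the first window has zero output forever.

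Choose $[P_0\ \cdots\ P_N]$ with kernel $\mathcal Z_{N+1}$, and put $P(q):=\sum_jP_jq^j$, where $q$ is the forward shift. Then $\mathcal Z=\ker P(q)$. Write $P=W_1\Sigma W_2$ in Smith form, with $W_1$ and $W_2$ unimodular. Choose $\theta\in(\rho(\Pi\tilde S),1)$ different from the moduli of the roots of the nonzero entries of $\Sigma$.

Let $\mathcal E$ be the space of complex sequences that are $O(\theta^k)$. By (12), $P(q)e\in\mathcal E$. Unimodular matrices act bijectively on $\mathcal E$. Also, $q-z$ maps $\mathcal E$ onto itself when $|z|\neq\theta$, since a preimage of $w$ is

$$\sum_{j<k}z^{k-1-j}w_j\quad\text{if }|z|<\theta,\qquad\qquad -\sum_{j\ge k}z^{k-1-j}w_j\quad\text{if }|z|>\theta .$$

Solving for each nonzero entry of $\Sigma$ gives $e'\in\mathcal E$ with $P(q)e'=P(q)e$. Taking real parts, we may assume that $e'$ is real. Then $\zeta:=e-e'\in\mathcal Z$, and $\tilde u:=u+\zeta$ has the required properties.

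*Equivalence.* The decomposition $e=\zeta+e'$ shows that (a) implies (b), and (b) clearly implies (c). If (a) fails for some $\zeta$, then the inputs $0$ and $\zeta$ both produce $y\equiv0$. No estimate can converge to both $0$ and $K\zeta$, so (c) fails. ∎

## IV. Numerical Examples

Both examples are evaluated from closed-form expressions.

**Small zeros and a slower estimator.** For $0<\lambda\le1/8$, let $\omega:=\lambda+2\lambda^2$ and

$$F=\begin{bmatrix}0&1&0\\0&0&0\\0&0&\lambda\end{bmatrix},\qquad H=\begin{bmatrix}1&0&1\\0&1&\omega\end{bmatrix},\qquad B=\begin{bmatrix}0&0\\1&0\\0&1\end{bmatrix}.$$

The system $(F-BH,\,B,\,-H,\,I)$ satisfies Assumption 1 and has zeros $0,0,\lambda$. For $N=3$,

$$M_u=\frac\lambda\nu\begin{bmatrix}1\\\omega\end{bmatrix}\begin{bmatrix}0&1&-1&1+2\lambda&1&\omega\end{bmatrix},\qquad \nu:=3+(1+2\lambda)^2+\omega^2 .$$

The nonzero eigenvalues of $R$ solve

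$$\nu z^3=\lambda\big[\omega+(\omega(1+2\lambda)-1)z+(1+\omega^2)z^2\big].$$

One root is $\lambda$. The other two have product $\omega/\nu>\lambda^2$ and a sum of modulus at most $\lambda$, so they are complex conjugates. Hence $\rho(R)=\sqrt{\omega/\nu}$, which behaves like $\sqrt\lambda/2$ and has the exponent in Corollary 1(ii). For $\lambda=10^{-1},10^{-2},10^{-4}$, the rates are $0.164$, $0.0502$ and $0.00500$.

**Choice of the window.** For $\lambda=1/2$, the threshold in Corollary 1(i) is $N/r=3$. The limiting worst-case rates are as follows.

| $N/r$ | $\le3$ | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| Rate | 1 | 0.940 | 0.878 | 0.718 | 0.622 |

Even twenty samples per zero leave a visible gap to the model-based rate $1/2$.

## V. Conclusions and Future Work

For minimal, invertible systems and persistently exciting noise-free data, we determined the worst-case rate of the estimator in [7] up to a factor $1+O(\log N/N)$. The result gives a sharp threshold for the window length and shows that a second input changes the dependence on small zeros. Under Assumption 3, we also showed that the estimator recovers every detectable function of the input of an arbitrary LTI system.

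The constants in Theorem 1 are not optimized, so its bounds are most informative for long windows or small zeros. The correct power of $\kappa$, the rate for non-invertible systems, and the effect of noise are not settled here.

## Usage of Generative AI

This manuscript, including its proofs, was produced by an AI model. No simulations were run.
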